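# Sharp Asymptotics of the Optimal Growth Rate in the Homogeneous Progress Model with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the homogeneous progress model, every mutation changes the true fitness by an independent copy of a random variable $Z$, and fitness is observed through additive noise. We study the largest growth rate $\mathcal R^*$ per evaluation that any algorithm can achieve in this model, allowing arbitrary populations, selection rules and re-evaluations. For $Z\sim\mathcal N(-\delta,1)$ and Gaussian noise of variance $\sigma^2$, we prove that
$$\mathcal R^*=(1+o(1))\,\mathbb E[Z_+]\,\exp\Big(-2\sum_{n\ge1}\frac1n\,\Phi^+\Big(\frac{\delta\sqrt n}{2\sigma}\Big)\Big)$$
as $\delta\to\infty$, uniformly in $\sigma>0$, where $\Phi^+$ is the standard normal tail. This rate can be reached without ever re-evaluating an individual. The formula for $\mathcal R^*$ extends to shifts of any log-concave law whose right tail is not too thin.

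The main tool is an upper bound $\Gamma$ on the rate of all algorithms, defined by an optimal stopping problem for a single mutation. It holds for every noise law, and it is finite whenever $Z$ has a finite exponential moment. Under Gaussian noise, we show that $\Gamma$ equals $\mathcal R^*$ up to one absolute constant, simultaneously for all noise levels and all log-concave $Z$ that can be positive.

## 1 Introduction

When fitness evaluations are expensive and noisy, an evolutionary algorithm must decide how to divide them. It can try more offspring, keep more parents, or look again at individuals it has already seen.

Lengler and Ravi [12] recently introduced a model, proposed by Esteban Real, in which this decision can be studied without reference to a landscape. Each individual has a hidden real *genotype*. An offspring's genotype is that of its parent plus an independent copy of $Z$. An evaluation returns a *phenotype*, which is the genotype plus independent noise $\mathcal M$. Real's choice is $Z\sim\mathcal N(-\delta,1)$ and $\mathcal M\sim\mathcal N(0,\sigma^2)$, so that improvements are rare when $\delta$ is large.

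Real asked which population size makes the $(\mu+1)$-ES fastest. Lengler and Ravi bound its growth rate in the case $\sigma=0$. Their simulations show that noise can cost small populations several orders of magnitude, and they ask how large the slow-down due to noise is.

Choosing a population size is only one way of allocating evaluations. We therefore ask how fast *any* algorithm can progress in this model. The answer separates the loss that noise forces from the loss caused by a particular selection rule.

### 1.1 Results and Proof Strategies

Let $\mathcal R^*$ be the best growth rate of any algorithm, and let $\mathcal R^\circ$ be the best rate without re-evaluations. Algorithms may know the laws of $Z$ and $\mathcal M$. Without noise, both rates equal $\xi:=\mathbb E[Z_+]$. Define
$$\eta(\kappa):=\exp\Big(-2\sum_{n\ge1}\frac1n\,\Phi^+\Big(\frac{\kappa\sqrt n}{2}\Big)\Big).$$
This function increases to $1$ as $\kappa\to\infty$, and $\eta(\kappa)\sim\kappa^2/2$ as $\kappa\to0$.

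Our first result is the exact asymptotic cost of Gaussian noise. Let $Z=Z_0-\delta$, where $Z_0$ has a fixed log-concave density and $\Pr[Z_0>x]\ge e^{-x^k}$ for some $k$ and all large $x$. Then, uniformly in $\sigma>0$,
$$\mathcal R^*=(1+o(1))\,\xi\,\eta(\delta/\sigma)\qquad\text{as }\delta\to\infty \tag{1}$$
(Theorems 10 and 11). The factor $\eta(\delta/\sigma)$ does not depend on $Z_0$. Noise is thus asymptotically harmless if and only if $\sigma=o(\delta)$, although in Real's model a typical improvement has size only about $1/\delta$.

Our second result is not asymptotic. We define a number $\Gamma$ through a stopping problem for one mutation, and prove $\mathcal R^*\le\Gamma$ for arbitrary noise (Theorem 7). For Gaussian noise and every log-concave $Z$ with $\Pr[Z>0]>0$, we prove
$$c\,\Gamma\le\mathcal R^*\le\Gamma, \tag{2}$$
where $c>0$ is an absolute constant (Theorem 15). The lower bounds in (1) and (2) are attained by algorithms that store two individuals.

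Finally, in Real's model re-evaluations are not needed (Theorem 16). Formula (1) also holds for $\mathcal R^\circ$. Moreover, for all $\delta\ge0$ and $\sigma>0$, both rates are within absolute constant factors of
$$\begin{cases}\min\{1,\ \sigma^{-1/2},\ \delta^{-3}\sigma^{-2}\}&\text{if }\delta\le1,\\ \xi\cdot\min\{1,\ \delta^2/\sigma^2\}&\text{if }\delta>1.\end{cases} \tag{3}$$

The upper bounds apply to the $(\mu+1)$-ES for every $\mu$. We do not compute the rate of that particular algorithm, or its best $\mu$.

**Intuition.** For large $\delta$, almost all offspring lie about $\delta$ below their parent. Those close to the parent are so rare that examining them carefully costs little. The budget is therefore spent on telling increments near $0$ from increments near $-\delta$. The one-sided likelihood ratio test for this task uses $1/q$ evaluations on a typical offspring, on average, and keeps a good one with probability $q$, where $q=\sqrt{\eta(\delta/\sigma)}$. These two losses multiply to give (1).

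**Upper Bound.** A general algorithm may grow a deep family tree of unverified individuals, and then one evaluation carries information about every mutation on an ancestral line. To handle this, we write the exponential of a genotype as a telescoping sum over the mutations on its line. For each mutation, we condition on all the others. The algorithm then reduces to a stopping rule for that one mutation. Summing over mutations with a time discount bounds the entire run.

**Lower Bound.** For (1), we combine the sequential test with a rarely used, accurate comparison. For (2), there are two cases. If improvements are common, we apply several mutations before each comparison. If they are rare, we turn a stopping rule from the definition of $\Gamma$ into an algorithm. To avoid re-evaluations in Real's model, we judge an individual by the phenotypes of its offspring, as in progeny testing in animal breeding.

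### 1.2 Related Work

Arnold and Beyer [3] analysed overvaluation of the parent in the noisy $(1+1)$-ES on the sphere. In discrete spaces, populations are known to provide robustness to noise [2,9]. Sequential sampling within evolutionary selection was proposed by Branke and Schmidt [4]. Branching random walks with noisy selection are studied by Desmarais, Schertzer and Talyigás [7]. These works concern specified selection rules. Adaptive search on trees with random edge weights was studied by Aldous [1] and Pemantle [16], with exact observations.

Closest to (1) is the quickest search problem. There, one looks for a rare type among independent sequences of two known types. Repeated sequential likelihood ratio tests are optimal for it [5,11], and their cost is analysed in [8,15]. The function $\eta$ is classical in sequential analysis [13,17]. Both our screening test and the constant $\eta$ come from this literature. What we add is that the constant remains optimal when the candidates inherit from each other in an arbitrary, adaptively grown tree.

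The stopping problem behind $\Gamma$ is of the kind that defines the Gittins index [10]. Replacing delays by random stopping is a standard device in that theory [18]. Exponential potentials are standard for branching random walks and are also used in [12].

## 2 Notation and Preliminaries

We write $x_+=\max\{x,0\}$ and $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$. The standard normal density and upper tail are $\phi$ and $\Phi^+$. Throughout, $\mathbb E|Z|<\infty$ and $p:=\Pr[Z>0]>0$. We put $\xi=\mathbb E[Z_+]$ and $G(\theta)=\mathbb E[e^{\theta Z}]$. *Gaussian noise* means $\mathcal M\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$.

A run starts with one individual of genotype $0$. In step $t\ge1$, a *strategy* chooses an existing individual $u_t$ and does one of the following.

- It *mutates* $u_t$. This creates a child $w_t$ with genotype $g(w_t)=g(u_t)+Z_t$.
- It *re-evaluates* $u_t$. In this case $w_t=u_t$.

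It then observes $g(w_t)+\mathcal M_t$ and recommends an existing individual $v_t$. The variables $Z_t$ and $\mathcal M_t$ are independent copies of $Z$ and $\mathcal M$. All choices may depend on the observations so far and on internal randomness.

The growth rate of the strategy is $\liminf_{t\to\infty}\mathbb E[g(v_t)]/t$. Its supremum over all strategies is $\mathcal R^*$, and its supremum over strategies that never re-evaluate is $\mathcal R^\circ$. The $(\mu+1)$-ES, started with all genotypes equal to $0$, is a strategy of the second kind.

Next we describe the stopping problem. Under $\Pr_z$, let $Y_1,Y_2,\dots$ be independent copies of $z+\mathcal M$. A *test* is a stopping time $\tau\in\{1,2,\dots,\infty\}$ for this sequence, possibly using independent randomness. For $\lambda>0$, its discounted length is
$$b(z)=b_{\tau,\lambda}(z):=\sum_{n\ge0}e^{-\lambda n}\Pr\nolimits_z[\tau>n].$$
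Note that $1\le b\le1/(1-e^{-\lambda})$.

**Definition 1.** A pair $(\theta,\lambda)$ of positive numbers is *admissible* if $G(\theta)<\infty$ and every test satisfies
$$\mathbb E\big[(e^{\theta Z}-1)(b(Z)-1)\big]\le1, \tag{4}$$
or equivalently $\mathbb E[(e^{\theta Z}-1)\,b(Z)]\le G(\theta)$. We let $\Gamma$ be the infimum of $\lambda/\theta$ over all admissible pairs, with $\inf\emptyset=\infty$.

Our estimates on $b$ rest on the following drift bound.

**Lemma 2.** *Let $\Psi_n\ge0$ be a function of $Y_1,\dots,Y_n$, with $\Psi_0=0$ and $\mathbb E_z[\Psi_{n+1}\mid Y_1,\dots,Y_n]\le\Psi_n+a$. Then every test satisfies*
$$\sum_{n\ge0}e^{-\lambda n}\,\mathbb E_z[\Psi_n;\tau>n]\le a\,b(z)/\lambda.$$

*Proof.* The sum $\Sigma$ is finite because $\mathbb E_z\Psi_n\le an$. For $n\ge1$ we have $\mathbb E_z[\Psi_n;\tau>n]\le\mathbb E_z[\Psi_{n-1}+a;\tau>n-1]$. Hence $\Sigma\le e^{-\lambda}(\Sigma+a\,b(z))$, and the claim follows from $e^\lambda-1\ge\lambda$. ∎

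### 2.1 Gaussian Random Walks

Let $q(\kappa)=\sqrt{\eta(\kappa)}$. Under $\Pr_\pm$, let $S_n$ be a random walk from $0$ with steps $\mathcal N(\pm d,s^2)$, where $d>0$. Put $\kappa=2d/s$ and $\tau_0=\min\{n\ge1:S_n\le0\}$. We use the classical identities
$$\Pr\nolimits_+[\tau_0=\infty]=q(\kappa),\qquad \mathbb E_-[\tau_0]=1/q(\kappa), \tag{5}$$
and the fact that $2\eta(\kappa)/\kappa^2\to1$ as $\kappa\to0$; see [17, Chapters VIII and X]. By dominated convergence, $\eta(\kappa)\to1$ as $\kappa\to\infty$.

**Lemma 3.** *For all $\kappa>0$, the following hold.*

1. *$\mathbb E_+[\min\{\tau_0,n\}]\le nq(\kappa)+1/q(\kappa)$ for all $n$.*
2. *$q(\kappa)\le q(r\kappa)\le r\,q(\kappa)$ for all $r\ge1$.*
3. *$\eta(1)\min\{1,\kappa^2\}\le\eta(\kappa)\le\min\{1,\kappa^2\}$.*

*Proof.* On $\{\tau_0=j\}$, the likelihood ratio of $\Pr_+$ to $\Pr_-$ is $e^{2dS_j/s^2}\le1$. Thus $\mathbb E_+[\tau_0;\tau_0<\infty]\le\mathbb E_-[\tau_0]$, and Part 1 follows from (5). Part 2 follows from
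$$0\le\kappa\,(\log q)'(\kappa)=\sum_{n\ge1}\frac{\kappa}{2\sqrt n}\,\phi\Big(\frac{\kappa\sqrt n}2\Big)\le\int_0^\infty\frac{\kappa}{2\sqrt x}\,\phi\Big(\frac{\kappa\sqrt x}2\Big)dx=1.$$
By Part 2, $\eta$ is non-decreasing and $\eta(\kappa)/\kappa^2$ is non-increasing. Together with the limit at $0$, this gives Part 3. ∎

### 2.2 Log-Concave Distributions

We call a random variable *log-concave* if it has a log-concave density. We use three standard facts [14, Section 5]. The tail function of such a variable $X$ is log-concave. If $X$ has variance $1$, then its density is at most $1$, and $\Pr[|X-\mathbb EX|>x]\le e^{1-x}$.

We call $Z_0$ *regular* if it is log-concave and $\Pr[Z_0>x]\ge e^{-x^k}$ for some $k$ and all large $x$. Gaussian, Laplace, logistic and exponential variables are regular. When $Z=Z_0-\delta$, the notation $o(1)$ refers to $\delta\to\infty$. It may depend on $Z_0$, but it is always uniform in $\sigma$.

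**Lemma 4.** *Let $Z$ be log-concave, let $F(z)=\Pr[Z>z]$, and define $h>0$ by $F(h)=p/e$.*

1. *$F(z)\le pe^{-z/h}$ for $z\notin(0,h)$, and $F(z)\le pe^{1-z/h}$ for all $z$. Moreover, $ph/e\le\xi\le2ph$.*
2. *Let $Z=Z_0-\delta$ with $Z_0$ regular, and let $\delta\to\infty$. Then $h=O(1)$, and both $1/h$ and $\log(1/\xi)$ are at most polynomial in $\delta$. Both $p$ and $\Pr[|Z_0|>\sqrt\delta]$ decay faster than every power of $\delta$.*

*Proof.* Outside $(0,h)$, the concave function $\log F$ lies below the line through its values at $0$ and $h$. Inside, $p/e\le F\le p$. Since $\xi=\int_0^\infty F$, Part 1 follows.

For $y>0$, the ratio $\Pr[Z_0>\delta+y]/\Pr[Z_0>\delta]$ is non-increasing in $\delta$. Hence $h$ is non-increasing in $\delta$. The inequality $e^{-(2\delta)^k}\le F(\delta)\le e^{1-\delta/h}$ bounds $1/h$, and then $\xi\ge ph/e$ bounds $\log(1/\xi)$. The last claim holds because $Z_0$ has exponentially decaying tails. ∎

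### 2.3 Single Mutation

In this subsection the noise is Gaussian. We bound how strongly a test can favour one increment over another. The first bound is useful for nearby increments.

**Lemma 5.** *For every test, $\log b$ is Lipschitz with constant $1/(\sigma\sqrt\lambda)$.*

*Proof.* Let $W_n=\sum_{i\le n}(Y_i-z)$. Differentiating the Gaussian density gives
$$\frac{d}{dz}\Pr\nolimits_z[\tau>n]=\sigma^{-2}\,\mathbb E_z[W_n;\tau>n].$$
This is at most $\sqrt n/\sigma$ in absolute value, so $b$ can be differentiated term by term. We apply Cauchy–Schwarz, and then Lemma 2 with $\Psi_n=W_n^2$ and $a=\sigma^2$, to obtain
$$|b'(z)|\le\sigma^{-2}\sqrt{b(z)}\,\sqrt{\sigma^2b(z)/\lambda}=\frac{b(z)}{\sigma\sqrt\lambda}.\qquad∎$$

The second bound supplies the sharp constant. Its proof builds a potential from the maximum of a random walk, a classical method in optimal stopping [6].

**Lemma 6.** *Let $z_0<z_1$, $\kappa=(z_1-z_0)/\sigma$ and $0<\varepsilon<1$. Every test satisfies*
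$$(1-\varepsilon)\,b(z_1)\le\Big(\frac{\eta(\kappa)}{\lambda}+\log\frac1\varepsilon\Big)\,b(z_0).$$

*Proof.* Let $\Lambda_n$ be the likelihood ratio of $\Pr_{z_1}$ to $\Pr_{z_0}$ after $n$ observations. Under $\Pr_{z_0}$, the process $\log\Lambda_n$ is a random walk with steps distributed as $X\sim\mathcal N(-\kappa^2/2,\kappa^2)$. Under $\Pr_{z_1}$, the same holds for $-\log\Lambda_n$.

Let $H$ be an independent variable with the law of $\sup_{n\ge0}\Lambda_n$ under $\Pr_{z_0}$. Then $H\ge1$, and $\max\{1,He^X\}$ has the same law as $H$. The maximal inequality for martingales gives $\Pr[H>y]\le1/y$. Define
$$\psi(x)=\mathbb E[(x-H)_+].$$
This function vanishes on $[0,1]$, and $x-1-\log x\le\psi(x)\le x$ for $x\ge1$. Since $1+\log x\le\varepsilon x+\log(1/\varepsilon)$ and $1-\varepsilon\le\log(1/\varepsilon)$, we get
$$\psi(x)\ge(1-\varepsilon)x-\log(1/\varepsilon)\qquad\text{for all }x\ge0. \tag{6}$$

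For $x,y>0$ we have $(x-y)_+\le(x-\max\{1,y\})_++(1-y)_+$, with equality if $x\ge1$. Put $a=\mathbb E[(1-He^X)_+]$. A change of measure gives
$$\mathbb E_{z_0}[\psi(x\Lambda_1)]=\mathbb E_{z_1}[(x-H/\Lambda_1)_+]=\mathbb E[(x-He^X)_+]\le\psi(x)+a, \tag{7}$$
again with equality if $x\ge1$.

To identify $a$, let $\tau_0$ be the first $n\ge1$ with $\Lambda_n\le1$. The equality case of (7) yields
$$a\,\mathbb E_{z_0}[\min\{\tau_0,n\}]=\mathbb E_{z_0}[\psi(\Lambda_n);\tau_0>n]=\mathbb E_{z_1}[\psi(\Lambda_n)/\Lambda_n;\tau_0>n].$$
Under $\Pr_{z_1}$ we have $\Lambda_n\to\infty$, and hence $\psi(\Lambda_n)/\Lambda_n\to1$. Letting $n\to\infty$ and using (5) gives $a/q(\kappa)=q(\kappa)$, so $a=\eta(\kappa)$.

Finally, apply Lemma 2 under $\Pr_{z_0}$ with $\Psi_n=\psi(\Lambda_n)$. The claim follows from (6) and $\mathbb E_{z_0}[\Lambda_n;\tau>n]=\Pr_{z_1}[\tau>n]$. ∎

## 3 Upper Bound

We first show that condition (4), which involves one mutation, controls every strategy.

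**Theorem 7.** *Let the noise law be arbitrary, and let $(\theta,\lambda)$ be admissible. Then every strategy satisfies*
$$\mathbb E\big[e^{\theta g(v_T)}\big]\le e^{\lambda T}\qquad\text{for all }T\ge0.$$
*Consequently, $\mathcal R^*\le\Gamma$. Moreover, the largest genotype $g^{\max}(T)$ created by time $T$ satisfies $\limsup_T\mathbb E[g^{\max}(T)]/T\le\Gamma$.*

*Proof.* Fix $T$, and modify the strategy so that it re-evaluates $v_T$ in every step after $T$. Let $B_s$ be the event that step $s$ is a mutation. On $B_s$, we call $w_s$ together with all its descendants the *family of $s$*. Let $s=t_0<t_1<\cdots$ be the steps $t$ in which $w_t$ belongs to this family, with $t_n=\infty$ once there are no more. Put
$$A_s=\sum_{n\ge1}e^{-\lambda(t_n-s)}.$$

*Step 1: Telescoping.* Summing along the ancestral line of $w_t$ gives
$$e^{\theta g(w_t)}-1=\sum_{s\le t}\mathbf 1_{B_s}\,\mathbf 1\{w_t\text{ is in the family of }s\}\;e^{\theta g(u_s)}(e^{\theta Z_s}-1).$$
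On $B_t$, the term $s=t$ equals $e^{\theta g(w_t)}-e^{\theta g(u_t)}$. We subtract $\mathbf 1_{B_t}e^{\theta g(w_t)}$ from both sides, multiply by $e^{-\lambda t}$ and sum over $t$. This yields
$$\sum_{t\ge1}e^{-\lambda t}\big(\mathbf 1_{B_t^c}\,e^{\theta g(w_t)}-1\big)=\sum_{s\le T}\mathbf 1_{B_s}\,e^{-\lambda s}\,e^{\theta g(u_s)}\big[(e^{\theta Z_s}-1)A_s-1\big]. \tag{8}$$
Everything here is absolutely integrable, because every genotype is at most $\sum_{s\le T}(Z_s)_+$.

*Step 2: Isolating one mutation.* Fix $s$. We may generate the noise from two independent sequences. The first, $(\mathcal M'_n)$, is used in order for evaluations within the family of $s$. The second is used for all other evaluations. This does not change the law of the run.

Let $\mathcal G$ be the $\sigma$-algebra generated by the internal randomness, the second noise sequence, and all $Z_r$ with $r\ne s$. Then $B_s$ and $g(u_s)$ are $\mathcal G$-measurable, while $Z_s$ and $(\mathcal M'_n)$ are independent of $\mathcal G$.

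Condition on $\mathcal G$, assume $B_s$, and put $Y_n=Z_s+\mathcal M_n'$. The $n$-th evaluation within the family returns $Y_n$ plus a sum of variables $Z_r$ with $r\ne s$. Evaluations outside the family involve neither $Z_s$ nor $(\mathcal M'_n)$. By induction over the steps, $t_n$ is therefore a function of $Y_1,\dots,Y_n$.

The numbers $\pi_n=e^{-\lambda(t_n-s-n)}$ lie in $[0,1]$ and are non-increasing. For an independent uniform $U\in(0,1)$, the time $\tau=\min\{n\ge1:\pi_n<U\}$ is thus a test. Given the observations, it exceeds $n$ with probability $\pi_n$. Hence
$$\mathbb E[A_s\mid\mathcal G,Z_s]=\sum_{n\ge1}e^{-\lambda n}\,\mathbb E[\pi_n\mid\mathcal G,Z_s]=b_{\tau,\lambda}(Z_s)-1.$$
By (4), the square bracket in (8) has non-positive expectation given $\mathcal G$.

*Step 3: Conclusion.* The left side of (8) therefore has non-positive expectation. Keeping only the re-evaluations after time $T$, we get
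$$\sum_{t>T}e^{-\lambda t}\,\mathbb E\big[e^{\theta g(v_T)}\big]\le\sum_{t\ge1}e^{-\lambda t}.$$
This is the first claim, and Jensen's inequality gives $\mathbb E[g(v_T)]\le\lambda T/\theta$.

A strategy could recommend $u_s$ at time $s-1$, so $\mathbb E[e^{\theta g(u_s)}]\le e^{\lambda(s-1)}$. Summing over all individuals gives $\mathbb E[e^{\theta g^{\max}(T)}]\le1+T\,G(\theta)\,e^{\lambda T}$. The last claim follows by Jensen's inequality. ∎

Two explicit bounds follow.

**Corollary 8.**

1. *If $G(\theta)<\infty$ for some $\theta>0$, then $\Gamma\le\xi$.*
2. *Let the noise be Gaussian and $G(2\theta)<\infty$. The pair $(\theta,\lambda)$ is admissible if*
$$\lambda\ge(\sigma\theta)^{-2}\quad\text{and}\quad G(2\theta)-G(\theta)\le(1-e^{-\lambda})\,G(\theta).$$
*In particular, $G(2\theta)\le G(\theta)$ implies $\Gamma\le\sigma^{-2}\theta^{-3}$.*

*Proof.* Since $0\le b-1\le1/(e^\lambda-1)$, condition (4) holds for $\lambda=\log\mathbb E[e^{\theta Z_+}]$. Letting $\theta\to0$ gives Part 1.

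For Part 2, Lemma 5 gives $b(z)\le b(0)e^{\theta z}$ for $z\ge0$, and the reverse inequality for $z\le0$. Hence
$$\mathbb E[(e^{\theta Z}-1)\,b(Z)]\le b(0)\,\big(G(2\theta)-G(\theta)\big)\le G(\theta).\qquad∎$$

Without noise, the $(1+1)$-ES has rate $\xi$. In that case Part 1 shows that the bound of Theorem 7 is exact.

**Remark 9.** Theorem 7 also holds if the strategy may choose the law of each mutation from a family, provided that $(\theta,\lambda)$ is admissible for every member. In the proof, one generates each $Z_r$ from an independent uniform variable and conditions on these instead. The laws $\mathcal N(-s^2/2,s^2)$, which form the usual high-dimensional model of the sphere at normalised step size $s$, all satisfy $G(2/3)=G(1/3)$. In that model with Gaussian noise, no combination of mutation, step-size control and selection has rate above $27/\sigma^2$.

We now derive the sharp bound.

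**Theorem 10.** *Let $Z=Z_0-\delta$ with $Z_0$ regular, and let the noise be Gaussian. Then, uniformly in $\sigma>0$,*
$$\mathcal R^*\le\Gamma\le(1+o(1))\,\xi\,\eta(\delta/\sigma).$$

*Proof.* Fix $\varepsilon\in(0,1)$. Write $\eta=\eta(\delta/\sigma)$, and set
$$\theta=\delta^{-1/2},\qquad\lambda=(1-\varepsilon)^{-2}\,\theta\,\xi\,\eta,\qquad I=[-\delta-\sqrt\delta,\,-\delta+\sqrt\delta].$$
Take any test, and let $b_0=\inf_Ib$. All error terms below are uniform over tests.

For $z>0$ and $z_0\in I$, we have $z-z_0\le\delta(1+\theta)e^{\theta z}$. Lemma 3 therefore gives
$$\eta\big((z-z_0)/\sigma\big)\le(1+\theta)^2e^{2\theta z}\,\eta.$$
Since $\eta/\lambda\to\infty$, Lemma 6 yields
$$b(z)\le(1-\varepsilon+o(1))\,\frac{e^{2\theta z}}{\theta\xi}\,b_0\qquad\text{for all }z>0.$$
By Lemma 4 and the inequality $e^x-1\le xe^x$,
$$\mathbb E[Ze^{3\theta Z};Z>0]\le\xi+3\theta\,\mathbb E[Z^2e^{3\theta Z};Z>0]=\xi+O(\theta ph^2)=(1+o(1))\,\xi.$$
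Using $e^{\theta z}-1\le\theta ze^{\theta z}$, we conclude that
$$\mathbb E[(e^{\theta Z}-1)\,b(Z);Z>0]\le(1-\varepsilon+o(1))\,b_0.$$
On the other hand, $\Pr[Z\in I]\to1$, and $e^{\theta z}\to0$ uniformly on $I$. Thus
$$\mathbb E[(e^{\theta Z}-1)\,b(Z);Z\le0]\le-(1-o(1))\,b_0.$$
For large $\delta$ the sum of the two parts is negative, so $(\theta,\lambda)$ is admissible. Hence $\Gamma\le(1-\varepsilon)^{-2}\xi\eta$, and $\varepsilon$ was arbitrary. ∎

## 4 Lower Bound

Throughout this section the noise is Gaussian. Our strategies keep an *incumbent*, which they recommend, and one *challenger*. They work in rounds whose lengths and genotype gains form an i.i.d. sequence of integrable pairs. By the renewal reward theorem, the growth rate is the expected gain of a round divided by its expected length.

We begin with the strategy that matches Theorem 10. Let $Z=Z_0-\delta$ with $Z_0$ regular, and set
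$$q=q(\delta/\sigma),\qquad D=\lceil\max\{\delta,\ \delta/h,\ \log(1/\xi)\}\rceil,$$
$$m=\lceil D^4\max\{1,\sigma^2\}\rceil,\qquad n=Dm,\qquad J=\lceil nq\rceil.$$
A round starts with $m$ evaluations of the incumbent $u$. Let $\hat g$ be their average. The strategy then generates up to $J$ children of $u$, one at a time, and treats each as follows.

1. **Screening.** Evaluate the child up to $n$ times, counting the evaluation at its birth. Keep the running sum of $y-\hat g+\delta/2$ over its observations $y$. Discard the child as soon as this sum is non-positive. If that does not happen, the child *passes*.
2. **Comparison.** If the child passes, evaluate it and $u$ another $m$ times each. If the child's new average exceeds that of $u$ by more than $1/D$, *accept* the child as the incumbent and end the round. Otherwise, discard it.

**Theorem 11.** *Let $Z=Z_0-\delta$ with $Z_0$ regular. Uniformly in $\sigma>0$, this strategy has growth rate at least $(1-o(1))\,\xi\,\eta(\delta/\sigma)$. Hence (1) holds.*

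*Proof.* By Lemma 4, $D$ is at most polynomial in $\delta$. For large $\delta$, Lemma 3 gives $1\le nq^2\le2D^7$. It follows that
$$1\le Jq\le4D^7\qquad\text{and}\qquad J/q\ge Dm. \tag{9}$$

For the analysis, imagine that all $J$ children are treated and that the first accepted one is kept. Given the error $\Delta=\hat g-g(u)$, the children and their outcomes are i.i.d. Consider one child, with increment $Z$. Let $N$ be the length of its screening, and put $V=1+|Z|+|\Delta|$. Note that $\mathbb E[V^2]=O(\delta^2)$.

Given $Z$ and $\Delta$, the running sum is a Gaussian random walk with drift $Z-\Delta+\delta/2\le V\delta/2$. Raising the drift can only prolong the screening. Lemma 3 therefore gives
$$\mathbb E[N\mid Z,\Delta]\le nqV+\frac1q\le2nqV,\qquad\text{and so}\qquad\Pr[\text{pass}\mid Z,\Delta]\le2qV. \tag{10}$$

*Length of a round.* Suppose that $Z\le-\delta+\sqrt\delta$ and $|\Delta|\le1$. Then the drift is at most $-(1-o(1))\delta/2$. By (5) and Lemma 3, we get $\mathbb E[N\mid Z,\Delta]\le(1+o(1))/q$.

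The probability of the complementary event decays faster than every power of $\delta$. On that event we use (10), in the form $\mathbb E[N\mid Z,\Delta]\le4D^7V/q$, together with Cauchy–Schwarz. Altogether, $\mathbb E[N]\le(1+o(1))/q$.

A comparison takes place only if $N=n$, so it costs at most $2N/D$ steps. By (9), the expected length of a round is at most
$$m+J\,(1+2/D)\,\mathbb E[N]\le(1+o(1))\,J/q.$$

*Gain of a round.* In a comparison, the difference of the averages has variance at most $2D^{-4}$. It deviates from $Z$ by at least $1/D$ in a given direction with probability at most $e^{-D^2/4}$. By (10) and $\xi\ge e^{-D}$, the expected loss from accepting a child with $Z\le0$ is at most
$$2Jq\,\mathbb E[V^2]\,e^{-D^2/4}=o(Jq\,\xi).$$

Now fix $\Delta$ with $|\Delta|\le1$, an event of probability $1-o(1)$. By (9), (10) and Lemma 4, the expected number of accepted children is at most
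$$2Jq\,\big(\mathbb E[2+Z;Z>0]+e^{-D^2/4}\,\mathbb E[2+|Z|]\big)=o(1).$$
So for each child, with probability $1-o(1)$ no earlier child is accepted. This event is independent of the child's own outcome.

A child with $Z\ge2/D$ has drift at least $\delta/2-1$. By (5) and Lemma 3, it passes with probability at least $(1-2/\delta)q$. It is then accepted with probability at least $1-e^{-D^2/4}$. Moreover, since $D\ge\delta/h$,
$$\mathbb E[Z;Z\ge2/D]\ge\xi-2p/D=(1-o(1))\,\xi.$$
The expected gain of a round is therefore at least $(1-o(1))Jq\,\xi$. Dividing by the expected length gives the rate $(1-o(1))\,\xi q^2$. ∎

We turn to (2). The next lemma shows that it is enough to produce challengers that are sometimes good.

**Lemma 12.** *Suppose that a subroutine, started from any individual $u$, returns a descendant $w$ after an expected number $T\ge1$ of steps. Suppose that the joint law of its running time and of $X=g(w)-g(u)$ does not depend on $u$ or on the past. If $\mathbb E|X|<\infty$ and $\mathbb E[X_+]\ge x>0$, then*
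$$\mathcal R^*\ge\tfrac1{14}\min\{x/T,\ x^3/\sigma^2\}.$$

*Proof.* In each round, run the subroutine from the incumbent $u$. Then evaluate $u$ and $w$ another $\lceil2\sigma^2/x^2\rceil$ times each, and keep the one with the larger average. The difference of the averages has standard deviation $s\le x$. Since $y\,\Phi^+(y)\le\phi(y)<1/2$ for $y\ge0$, the expected gain is
$$\mathbb E[X_+]-\mathbb E\big[|X|\,\Phi^+(|X|/s)\big]\ge x-s/2\ge x/2.$$
The expected length of a round is at most $3T+4\sigma^2/x^2$. ∎

If improvements are common, the subroutine is a chain of mutations.

**Proposition 13.** *Let $Z$ be log-concave with variance $1$ and mean $-\delta$, where $\delta\in\mathbb R$, and let $p\ge p_0>0$. Then both $\mathcal R^*$ and $\Gamma$ are*
$$\Theta\big((-\delta)_++\min\{1,\ \sigma^{-1/2},\ (\delta_+)^{-3}\sigma^{-2}\}\big),$$
*where $1/0=\infty$ and the constants depend only on $p_0$.*

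*Proof.* Accepting every mutation gives $\mathcal R^*\ge-\delta$. If $\delta\le-1$, then $\Gamma\le\xi\le|\delta|+1$ and we are done. Chebyshev's inequality gives $\delta\le p_0^{-1/2}$, so we may assume $|\delta|=O(1)$. In particular, $\Gamma\le\xi=O(1)$.

*Upper bound.* By the tail bound for log-concave variables, $G''\le C$ on $[0,1/2]$ for a constant $C$. By Jensen's inequality, $G=\Omega(1)$ there. Since $G'(0)=-\delta$, we have
$$G(2\theta)-G(\theta)\le\theta\,(2C\theta-\delta)\qquad\text{for }\theta\le1/4.$$
If $\delta>0$, take $\theta$ to be a small constant multiple of $\delta$. Corollary 8 then gives $\Gamma=O(\delta^{-3}\sigma^{-2})$.

If $\sigma$ exceeds a large constant, take $\theta=\sigma^{-1/2}$ and $\lambda=C'\theta\,(\theta+(-\delta)_+)$ for a large constant $C'$. Then $(\sigma\theta)^{-2}=\theta^2\le\lambda\le1$, and Corollary 8 gives $\Gamma=O(\sigma^{-1/2}+(-\delta)_+)$. The three bounds together prove the upper bound.

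*Lower bound.* Let $X$ be the sum of $k$ independent copies of $Z$, produced by $k$ successive mutations. The variable $X-\mathbb EX$ has variance $k$ and fourth moment $O(k^2)$. By Hölder's inequality, its positive part has mean at least $c_1\sqrt k$ for a constant $c_1>0$. Hence
$$\mathbb E[X_+]\ge c_1\sqrt k-k\delta_+.$$
For $k=1$ we also have $\mathbb E[X_+]\ge p_0^2/2$, because the density of $Z$ is at most $1$. The choice
$$k=\max\big\{1,\ \big\lfloor\min\{\sigma,\ c_1^2/(2\delta_+)^2\}\big\rfloor\big\}$$
therefore gives $\mathbb E[X_+]=\Omega(\sqrt k)$. By Lemma 12, $\mathcal R^*=\Omega(\min\{k^{-1/2},k^{3/2}\sigma^{-2}\})$.

For $\sigma\le1$ this is $\Omega(1)$. For $\sigma>1$ we have $k\le\sigma$, so the second term is the minimum. Since $k=\Omega(\min\{\sigma,(\delta_+)^{-2}\})$, the claim follows. ∎

If improvements are rare, we obtain the subroutine from a test that violates (4).

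**Proposition 14.** *Let $Z$ be log-concave with $p\le e^{-21}$. Then $\mathcal R^*=\Omega(\Gamma)$, with an absolute constant.*

*Proof.* Scaling $Z$ and $\sigma$ by the same factor scales both $\mathcal R^*$ and $\Gamma$ by that factor. We may thus assume $h=1$. Let $f$ be the density of $Z$, and let $\theta=1/20$. All constants below are absolute.

*Step 1: $\Gamma=O(\sigma^{-2})$.* Some $z_1\in(0,1)$ has $f(z_1)\ge(1-1/e)p$. Suppose that $f(-20)<p/5$. Then $f(z_1)>e\,f(-20)$, and log-concavity gives $f(z)\le(p/5)e^{(z+20)/21}$ for $z\le-20$. With Lemma 4, this implies
$$1=\Pr[Z\le-20]+F(-20)\le21p/5+pe^{20}<1,$$
a contradiction. Hence $f\ge p/5$ on $[-20,0]$. Consequently,
$$G(2\theta)-G(\theta)\le\int_0^\infty2\theta e^{2\theta z}F(z)\,dz-\frac p5\int_{-20}^0\big(e^{\theta z}-e^{2\theta z}\big)dz\le\frac{ep}9-2\Big(1-\frac1e\Big)^2p<0.$$
Corollary 8 gives $\Gamma\le20^3\sigma^{-2}$. It also gives $\Gamma\le\xi\le1$.

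*Step 2: A monotone test.* By Lemma 12, $\Gamma\ge\mathcal R^*>0$. Put $\lambda=\theta\Gamma/2$. The pair $(\theta,\lambda)$ is not admissible, so some test violates (4). By truncation, we may assume that this test is bounded by an integer $n_0$.

Let $S_n=Y_1+\dots+Y_n$. By a change of measure, the left side of (4) equals $\mathbb E_0\big[\sum_{n=1}^{\tau-1}r_n(S_n)\big]$, where
$$r_n(s)=e^{-\lambda n}\,\mathbb E\Big[(e^{\theta Z}-1)\exp\Big(\frac{Zs-nZ^2/2}{\sigma^2}\Big)\Big].$$
The function $r_n$ is non-decreasing, because $e^{\theta z}-1$ has the sign of $z$. Define
$$U_{n_0}=0,\qquad U_n(s)=\big(r_n(s)+\mathbb E_0[U_{n+1}(s+Y_1)]\big)_+.$$
These functions are non-decreasing too. By backward induction, stopping at the first $n\ge1$ with $U_n(S_n)=0$ maximises the left side of (4) among tests bounded by $n_0$. Let $\tau$ be this test. It violates (4), and $\Pr_z[\tau>n]$ is non-decreasing in $z$ for every $n$.

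*Step 3: Choosing a scale.* Let $b=b_{\tau,\lambda}$ and $B=\mathbb E[b(Z);Z\le0]$. Since (4) fails, $\mathbb E[(e^{\theta Z}-1)b(Z)]>0$. Monotonicity of $b$ and Lemma 4 give
$$(1-e^{-\theta})\,\mathbb E[b(Z);Z\le-1]\le\sum_{L\ge1}e^{\theta L}\,b(L)\,F(L-1)\le ep\sum_{L\ge1}e^{-L/2}\,b(L).$$
They also give $\mathbb E[b(Z);-1<Z\le0]\le ep\,b(1)$. Thus $B=O\big(p\sum_Le^{-L/2}b(L)\big)$. Because $\sum_LL^2e^{-L/2}$ converges, there are a constant $C$ and an integer $L\ge1$ with
$$B\le Cp\,b(L)/L^2. \tag{11}$$
Since $B\ge1/2$ and $b\le2/\lambda$, it follows that $L^2\lambda=O(1)$.

*Step 4: The subroutine.* Generate a child of $u$, with increment $Z$. To take a *reading*, evaluate the child and $u$ another $2L^2$ times each, and multiply the difference of the averages by $L$. Given $Z$, the readings are independent with law $\mathcal N(LZ,\sigma^2)$.

Feed the readings to $\tau$. Whenever $\tau$ stops, start again with a new child of $u$. Before each reading, toss a coin with success probability $\tilde\gamma=1-e^{-L^2\lambda}$. At the first success, return the current child. The expected number of steps is at most
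$$(4L^2+1)/\tilde\gamma=O(1/\lambda).$$

Put $\tilde b=b_{\tau,L^2\lambda}$. Once generated, a child with increment $z$ is returned with probability $\tilde\gamma\,\tilde b(Lz)$. The increment $X$ of the returned child therefore has density proportional to $\tilde b(Lz)f(z)$.

The function $\tilde b$ is bounded and non-decreasing, and $\tilde b\le b$. The return probability increases with the success probability of the coin. So, with $\gamma=1-e^{-\lambda}$, we have $\tilde\gamma\,\tilde b\ge\gamma\,b$. Since $\tilde\gamma\le L^2\gamma$, this gives $\tilde b\ge b/L^2$. Using (11), we obtain
$$\mathbb E[\tilde b(LZ);Z\le1]\le B+p\,\tilde b(L)\le(C+1)\,p\,\tilde b(L),$$
$$\mathbb E[\tilde b(LZ);Z>1]\ge p\,\tilde b(L)/e.$$
Hence $\mathbb E[X_+]\ge\Pr[X>1]=\Omega(1)$. Lemma 12 and Step 1 give $\mathcal R^*=\Omega(\min\{\lambda,\sigma^{-2}\})=\Omega(\Gamma)$. ∎

**Theorem 15.** *There is an absolute constant $c>0$ such that $c\,\Gamma\le\mathcal R^*\le\Gamma$ for every log-concave $Z$ with $\Pr[Z>0]>0$ and Gaussian noise of any variance. The rate $c\,\Gamma$ is achieved by a strategy that stores two individuals between steps.*

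*Proof.* The upper bound is Theorem 7. If $p\le e^{-21}$, apply Proposition 14. Otherwise, scale $Z$ to variance $1$ and apply Proposition 13 with $p_0=e^{-21}$. The strategies in both proofs store only an incumbent and a challenger. ∎

It remains to remove re-evaluations in Real's model.

**Theorem 16.** *Let $Z\sim\mathcal N(-\delta,1)$ and $\mathcal M\sim\mathcal N(0,\sigma^2)$, so that $\xi=\phi(\delta)-\delta\,\Phi^+(\delta)$. As $\delta\to\infty$, both $\mathcal R^*$ and $\mathcal R^\circ$ equal $(1+o(1))\,\xi\,\eta(\delta/\sigma)$, uniformly in $\sigma>0$. For all $\delta\ge0$ and $\sigma>0$, both are within absolute constant factors of (3).*

*Proof.* For $\mathcal R^*$, the asymptotic formula is (1). Together with Lemma 3, it gives (3) for all $\delta$ above some constant $\delta_0$. For $\delta\le\delta_0$, apply Proposition 13 with $p_0=\Phi^+(\delta_0)$. For $1\le\delta\le\delta_0$, the two expressions in (3) are both $\Theta(\min\{1,\sigma^{-2}\})$.

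Now let $\bar\sigma=\sqrt{1+\sigma^2}$. The phenotype of a new child of $u$, increased by $\delta$, has law $\mathcal N(g(u),\bar\sigma^2)$. We can therefore simulate any strategy for noise level $\bar\sigma$, step for step and without re-evaluating. We replace each re-evaluation by such a child, which is then discarded. To every other observation we add independent $\mathcal N(0,1)$ noise. Hence
$$\mathcal R^*(\delta,\bar\sigma)\le\mathcal R^\circ(\delta,\sigma)\le\mathcal R^*(\delta,\sigma).$$

Replacing $\sigma$ by $\bar\sigma$ changes (3) by a factor of at most $2$. Finally, consider the ratio $\eta(\delta/\bar\sigma)/\eta(\delta/\sigma)$. If $\sigma\ge\sqrt\delta$, it is at least $\sigma^2/\bar\sigma^2=1-o(1)$ by Lemma 3. Otherwise, it is at least $\eta(\delta/\sqrt{1+\delta})=1-o(1)$. ∎

## 5 Conclusion

We have determined the best possible growth rate in Real's noisy model: up to absolute constants for all $\delta\ge0$ and $\sigma>0$, and with the exact leading constant as $\delta\to\infty$. In that limit the unavoidable cost of noise depends only on $\delta/\sigma$. For $\sigma=o(\delta)$, any substantial slow-down of a given algorithm can be removed by allocating its evaluations differently. For log-concave mutations and Gaussian noise, storing more than two individuals gains at most an absolute constant factor when re-evaluation is allowed.

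Several questions remain. We made no attempt to optimise the constant in (2), and we do not know the leading constant of $\mathcal R^*$ for fixed $\delta$ and $\sigma\to\infty$. Our bound $\Gamma$ is infinite when $Z$ has no exponential moment, so heavy-tailed mutations need a different criterion. It would also be useful to know whether a simple rule without knowledge of $\delta$ and $\sigma$ comes close to (1) at moderate $\delta$ and within realistic budgets.
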